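# Discrepancy of Digital Nets on Quadratically Constrained Sets via Tangent Planes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a digital net of $N$ points, such as an unscrambled Sobol' set, measures a region of $\mathbb R^d$ cut out by convex quadratic constraints. The classical error bound, $O(N^{-1/d})$, comes from counting the cells that meet the boundary. We prove that every digital net beats it by a power of $N$, in every dimension and for any number of constraints. Our exponent is $(2-o(1))/d$ as $d\to\infty$, which is asymptotically optimal among all point sets. We also show that every digital net lifted to $\mathbb S^2$ has spherical cap discrepancy of smaller order than independent samples, although the optimal rate suggested by earlier experiments is false for Sobol' points. In high dimension we obtain the rate $N^{-c(\log d)/d}$ for caps and for balls.

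## 1 Introduction

This paper concerns the feasible sets of convex quadratically constrained quadratic programs (QCQP),
$$K=\{x\in\mathbb R^d:\ (x-c_i)^TB_i(x-c_i)\le 1\ \text{ for all } i\},\tag{1}$$
where the matrices $B_i$ are positive definite. For $N$ points $P$ in the unit cube, we want to bound the discrepancy
$$D(P,K)=\Big|\frac{\#(P\cap K)}{N}-\operatorname{vol}\big(K\cap[0,1)^d\big)\Big|.$$

The same question arises on the sphere. Basu, Saha and Chatterjee [2] solve large QCQPs by lifting a net to the sphere, following [6], and replacing a quadratic constraint by the tangent planes at the resulting points. The planes that a candidate solution violates are those whose points lie in a certain spherical cap. The cap discrepancy therefore measures, uniformly over all candidates, how well the sampled constraints represent the full family. The method rests on the expectation that nets handle curved sets better than random points do.

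The known theory does not explain this. For a given net and a curved set, the available bound is $O(N^{-1/d})$, which holds for all convex sets and makes no use of curvature (see [16] and [1, Theorem 14]). On $\mathbb S^2$, Aistleitner, Brauchart and Dick [1] proved the bound $O(N^{-1/2})$ for lifted nets, which is also the order for independent samples. Their experiments with Sobol' points suggested $N^{-3/4}$ up to logarithms, which would be optimal [3]. Randomly scrambled nets have better rates [10], but those are averages over the scrambling. Beltrán, Marzo and Ortega-Cerdà [4] recently reached $N^{-3/4}$ with a different explicit set, for the mean square over caps rather than the worst cap. For the integer grid, curvature has long been exploited through Poisson summation [12]. A digital net, however, is a group under digitwise addition, and ordinary Poisson summation does not apply to it.

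We show that curvature nevertheless helps **every** digital net. Theorem 1 gives $D(P,K)=O(N^{-\gamma})$ with $\gamma>1/d$, whatever the number of constraints in (1). In base 2 the exponents are as follows.

| $d$ | 2 | 3 | 10 | $d\to\infty$ |
|---|---|---|---|---|
| Classical bound | 0.5 | 0.333 | 0.1 | $1/d$ |
| Theorem 1 | 0.514 | 0.375 | 0.129 | $(2-O(1/\log d))/d$ |
| Limit for any point set | 0.667 | 0.5 | 0.182 | $2/(d+1)$ |

For fixed $d$, the exponent tends to the optimal value $2/(d+1)$ as the base grows. Theorem 2 gives a power saving over $N^{-1/2}$ for caps on $\mathbb S^2$. Theorem 3 shows that for caps and balls in high dimension the exponent exceeds any fixed multiple of $1/d$. We know of no earlier power saving for any of these problems that holds for all digital nets, or for Sobol' points.

The proof of Theorem 1 replaces the boundary by tangent planes, one in each small cube. A net can be bad for an individual plane. But all the cubes contain the same smaller net, up to digital shifts, while curvature forces the planes to point in different directions. It therefore suffices to show that few directions are bad. For this we use an $L^1$ estimate for digital Fourier products that goes back to Mauduit and Rivat [14] and Bourgain [5], together with the uniformity norms of Gowers [8].

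Section 2 describes the sampling scheme and treats linear constraints. Section 3 proves the three convergence theorems. Section 4 gives lower bounds, including the disproof of the rate suggested in [1]. Section 5 discusses what remains open.

## 2 From Quadratic to Linear Constraints

Throughout, $b$ is a prime, $d\ge2$, $e(x)=e^{2\pi ix}$, and $\sigma$ is normalized surface measure. Implied constants depend only on $b$, $d$ and the parameters $t$ and $\rho$ below. In particular, we may always assume that the number of points is large.

**Definition 1.** The class $\mathcal K_\rho$ consists of the compact convex sets $K\subset\mathbb R^d$ that contain a ball of radius $1/\rho$ and, for all $x,y\in K$, contain the ball with center $(x+y)/2$ and radius $|x-y|^2/(8\rho)$.

By the parallelogram law, an ellipsoid with matrix $B$ has the second property when $\rho\ge\lambda_{\max}(B)^{1/2}/\lambda_{\min}(B)$. The property passes to intersections. Hence the set (1) lies in $\mathcal K_\rho$ if every $B_i$ satisfies this inequality and $K$ contains a ball of radius $1/\rho$.

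Sets in $\mathcal K_\rho$ have diameter at most $4\rho$. If $\nu_x$ is an outer unit normal at $x\in\partial K$, then $\nu_x\cdot(y-x)\le-|x-y|^2/(4\rho)$ for $y\in K$. Adding two such inequalities gives
$$|x-y|\le2\rho\,|\nu_x-\nu_y|\qquad(x,y\in\partial K).\tag{2}$$

### 2.1 Sampling Scheme

#### 2.1.1 Equidistribution

**Definition 2.** A *digital $(t,m,d)$-net* is a family of $N=b^m$ points of $[0,1)^d$ with finite base $b$ expansions, indexed by $\mathbb F_b^m$, with two properties. Every digit is an affine function of the index. Whenever $n_1+\dots+n_d\le m-t$, the first $n_i$ digits of the coordinates $i=1,\dots,d$ are jointly uniform.

A *digital shift* adds a fixed finite digit string to each coordinate, digit by digit modulo $b$. We write $\oplus$ for this addition. An *elementary box* is a product of $b$-adic intervals. We use three standard facts.

* **(N1)** The points in an elementary box of volume $b^{-j}\ge b^t/N$, rescaled to the unit cube, form a digital $(t,m-j,d)$-net. Boxes of the same shape give digital shifts of one net, since their index sets are cosets of one subspace.
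* **(N2)** Every half-space has discrepancy $\lesssim N^{-1/d}$, by counting the cubes that meet its boundary.
* **(N3)** If $|u_i|\le1$, the net integrates $\prod_iu_i(x_i)$ with error $\lesssim N^{-1}(\log N)^{d-1}\prod_i(1+\operatorname{Var}u_i)$, where $\operatorname{Var}$ is total variation. This combines the Koksma–Hlawka inequality with the star discrepancy bound for nets [15, Chapters 2 and 4].

The first $N$ terms of a Sobol' or Faure sequence split into at most $b-1$ digital nets of each size $b^j$. By summing a geometric series, Theorems 1–3 extend to these sequences for every $N$.

#### 2.1.2 Area preserving maps

For $\mathbb S^2$ we use the Lambert map, as in [1, 2, 6]:
$$\Phi(y_1,y_2)=\big(\sqrt{1-z^2}\cos2\pi y_1,\ \sqrt{1-z^2}\sin2\pi y_1,\ z\big),\qquad z=1-2y_2.$$
Its iteration with uniform heights in [2] does not preserve area on higher spheres, where the height of a uniform point is not uniform. There we use the other standard map (see [11]),
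$$\Psi(y)=g(y)/|g(y)|\in\mathbb S^{d-1},$$
where $g$ is the standard normal quantile function, applied to each coordinate. It is undefined at $O(1)$ points of a net, and these may be sent anywhere.

For $N$ points $X$ on a sphere, $D_{\rm cap}(X)$ is the supremum of $|\#(X\cap C)/N-\sigma(C)|$ over the caps $C=\{x:w\cdot x\ge\tau\}$ with $|w|=1$ and $|\tau|\le1$.

### 2.2 A Linear Constraint in a Typical Direction

Fix a digital net with $M$ points. For a unit vector $\nu$, let
$$\Delta(\nu)=\sup_{P',\,c}D\big(P',\{x:\nu\cdot x\le c\}\big),$$
where $P'$ runs over all digital shifts of the net and $c$ over $\mathbb R$. The same bound holds for open half-spaces. Within the cube, a half-space with normal $\nu$ lies between two half-spaces with normal $\nu'$ whose volumes differ by $O(|\nu-\nu'|)$. Hence
$$|\Delta(\nu)-\Delta(\nu')|\lesssim|\nu-\nu'|.\tag{3}$$

Let $L=b^\ell$, and identify $G=G_\ell=\mathbb F_b^\ell$ with $\{0,1/L,\dots,1-1/L\}$ through digits. Truncated to $\ell$ digits, the net is uniform on a coset of a subspace $V\subset G^d$. Put
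$$\mathcal E(\xi)=\max_{z\in G^d}\Big|\mathop{\mathbb E}_{x\in z\oplus V}e(\xi\cdot x)-\mathop{\mathbb E}_{x\in G^d}e(\xi\cdot x)\Big|\qquad(\xi\in\mathbb R^d).$$

Esseen's inequality [7, XVI.3] says that if one of two laws on $\mathbb R$ has density $O(1)$, then their distribution functions differ by $O(L^{-1}+\int_0^L|\hat\mu_1-\hat\mu_2|\,d\lambda/\lambda)$. Add to a truncated point an independent uniform element of $[0,1/L)^d$. The result is within $\sqrt d/L$ of the original point. Comparing its projection on $\nu$ with that of a uniform point of the cube gives
$$\Delta(\nu)\lesssim L^{-1}+J(\nu),\qquad J(\nu)=\int_0^L\mathcal E(\lambda\nu)\frac{d\lambda}\lambda.\tag{4}$$
Let $\Xi_r=[-b^r,b^r]^d$ and $A_r=\int_{\Xi_r}\mathcal E(\xi)|\xi|^{-d}d\xi$. Polar coordinates show that $\int J\,d\sigma\lesssim A_\ell$. We bound these integrals in two ways.

#### 2.2.1 A bound from the Walsh expansion

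Let $\varphi(\theta)=|b^{-1}\sum_{j=0}^{b-1}e(j\theta)|$ and define
$$\alpha=\tfrac14\log_2(2+\sqrt2)=0.4428\ldots\quad(b=2),\qquad \alpha=\log_b\max_\theta\sum_{j=0}^{b-1}\varphi(\theta+j/b)\quad(b\ge3).$$
Then $0<\alpha<1/2$. Indeed, the numbers $\varphi(\theta+j/b)$ have squares summing to 1. For $b\ge3$ they are never all equal, because $\varphi(\theta)=|\sin\pi b\theta|/(b|\sin\pi\theta|)$, so Cauchy–Schwarz is strict. The same formula bounds their sum by an absolute constant times $\log b$, so $\alpha\to0$ as $b\to\infty$.

**Lemma 1.** *For $0\le r\le\ell$ we have $A_r\lesssim(\ell-r+1)^d\,b^{\alpha dr}/M$.*

*Proof.* The characters of $G$ are $x\mapsto e(\sum_la_lx_l/b)$ with $a\in\mathbb F_b^\ell$, where $x_l$ is the $l$-th digit of $x$. The corresponding coefficient of $x\mapsto e(\xi x)$ has modulus
$$F(a,\xi)=\prod_{l=1}^\ell\varphi(\xi b^{-l}-a_l/b).$$
Therefore $\mathcal E(\xi)\le\sum\prod_iF(a^{(i)},\xi_i)$, summed over the nonzero $(a^{(1)},\dots,a^{(d)})\in V^\perp$.

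The product of the first $r$ factors of $F$ has period $b^r$. We claim, as in [5, 14], that its integral over a period is $\lesssim b^{\alpha r}$. Adding $jb^{r-1}$ to $\xi$ changes only factor $r$. For $b\ge3$, summing over $j$ and using induction proves the claim.

For $b=2$ we remove two factors at a time. Put $\theta=\xi2^{-r}$. Summing factor $r$ over $\xi$ and $\xi+2^{r-1}$ gives $(1+|\sin2\pi\theta|)^{1/2}$. Now sum over $\xi$ and $\xi+2^{r-2}$. The two values of factor $r-1$ have squares summing to 1. So Cauchy–Schwarz bounds the total by $(2+|\sin2\pi\theta|+|\cos2\pi\theta|)^{1/2}\le2^{2\alpha}$, which proves the claim.

Let $p(a)$ be the position of the last nonzero entry of $a$, with $p(0)=0$. The function $\varphi$ is Lipschitz and vanishes at $1/b,\dots,(b-1)/b$ modulo 1. So for $a\neq0$, factor $p(a)$ is $\lesssim|\xi|b^{-p(a)}$. Consequently
$$\int_{-b^r}^{b^r}F(a,\xi)\,d\xi\lesssim b^{\alpha r}b^{r-n},\qquad n=\max(r,p(a)).$$

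The projection of $V$ to the first $n_i$ digits of each coordinate has at least $\min(b^{\sum n_i},M/b^t)$ elements. Hence at most $b^{t+\sum n_i}/M$ nonzero elements of $V^\perp$ have $p(a^{(i)})\le n_i$ for all $i$. Summing over $r\le n_i\le\ell$ gives
$$\int_{\Xi_r}\mathcal E\lesssim(\ell-r+1)^d\,b^{(1+\alpha)dr}/M.$$
On $\Xi_0$, the same count gives $\mathcal E(\xi)\lesssim|\xi|(\ell+1)^d/M$. Adding the contributions of $\Xi_0$ and of the shells $\Xi_j\setminus\Xi_{j-1}$ for $j\le r$ proves the lemma. ∎

#### 2.2.2 A bound from uniformity norms

For a function $u$ on a finite abelian group, the Gowers norm is defined by
$$\|u\|_{U^s}^{2^s}=\mathop{\mathbb E}_{x,p_1,\dots,p_s}\ \prod_{\omega\in\{0,1\}^s}\mathcal C^{|\omega|}u(x\oplus\omega_1p_1\oplus\dots\oplus\omega_sp_s),$$
where $\mathcal C$ is complex conjugation. It is multiplicative under tensor products. If a different function $u_\omega$ is placed at each vertex, the average has modulus at most $\prod_\omega\|u_\omega\|_{U^s}$. This is the Gowers–Cauchy–Schwarz inequality [8].

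When $d\ge56b^3$, let $s\ge1$ be the largest integer with $7(s+1)^22^sb^{s+2}\le d$. Put $q=\lceil d/(s+1)\rceil$ and $\delta=b^{-s-2}$. Then $q\sim d\log(2b)/\log d$ as $d\to\infty$, and
$$q\delta2^{-s}\ge7(s+1)\ge7d/q.\tag{5}$$

The next lemma is a form of the generalized von Neumann inequality [8, 9].

**Lemma 2.** *Suppose $L^{2q}\le M/b^t$. Partition the coordinates into sets $T_0,\dots,T_s$ of size at most $q$. For functions $u_i$ on $G$ with $|u_i|\le1$, and every $z$,*
$$\Big|\mathop{\mathbb E}_{x\in z\oplus V}\prod_{i=1}^du_i(x_i)\Big|\le\prod_{i\in T_0}\|u_i\|_{U^s(G)}.$$
*The same holds with $G^d$ in place of $V$.*

*Proof.* By the net property, $V$ projects onto $G^{T_0\cup T_j}$ for $1\le j\le s$. So the subspace $V_j\subset V$ of vectors vanishing on $T_j$ projects onto $G^{T_0}$.

Replace $x$ by $x\oplus v_1\oplus\dots\oplus v_s$, with independent uniform $v_j\in V_j$. This does not change the average, and the factors from $T_j$ do not depend on $v_j$. For $j=1,\dots,s$ in turn, apply Cauchy–Schwarz to remove those factors and duplicate $v_j$. With $U=\prod_{i\in T_0}u_i$, the $2^s$-th power of the left side is at most
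$$\mathbb E\prod_\omega\mathcal C^{|\omega|}U(x\oplus v_1^{\omega_1}\oplus\dots\oplus v_s^{\omega_s}).$$
On $T_0$, the base point and the $s$ differences are independent and uniform. So this average equals $\|U\|_{U^s}^{2^s}$. The argument applies equally to $G^d$. ∎

We apply this to ordinary exponentials on the digit group. For the reverse situation, with digit functions on the integers, see [13].

**Lemma 3.** *Let $W_r(\xi)=\|x\mapsto e(\xi x)\|_{U^s(G_r)}^{2^s}$. Then $W_r$ is nonincreasing in $r$. Moreover $W_r(\xi)=\mathbb E\,e(\xi Z)$ for a random variable $Z\in b^{-r}\mathbb Z$ with $\Pr(Z=0)\le b^{-\delta r}$.*

*Proof.* The digits are independent, so $Z=\sum_{l\le r}b^{-l}Z_l$. Here the $Z_l$ are independent copies of $\sum_\omega(-1)^{|\omega|}[x+\omega\cdot p]$, with $(x,p)$ uniform in $\mathbb F_b^{s+1}$ and $[\cdot]$ the representative in $\{0,\dots,b-1\}$. Each factor $\mathbb E\,e(\xi b^{-l}Z_l)$ is a power of a Gowers norm and lies in $[0,1]$. This gives monotonicity.

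The variable $Z_l$ vanishes when $p_1=0$. It is not identically zero, because differencing with step 1 is injective on real functions of mean zero on $\mathbb F_b$. Let $Z_l'$ be $Z_l$ divided by the largest power of $b$ that divides all its values. Then $Z_l'$ takes at least two residues modulo $b$, so each residue has probability at most $1-b^{-s-1}$.

The equation $Z=0$ prescribes $Z_r'$ modulo $b$. Given $Z_r'$, it prescribes $Z_{r-1}'$ modulo $b$, and so on. Hence $\Pr(Z=0)\le(1-b^{-s-1})^r\le b^{-\delta r}$. ∎

Define
$$k=\min(1+\alpha d,\ 2q),\tag{6}$$
omitting the second entry when $d<56b^3$. Then $k<d$, and for fixed $b$ the ratio $k/d$ is at most a constant times $1/\log d$. Thus the next bound improves on (N2).

**Lemma 4.** *For every digital net with $M$ points, $\int\Delta\,d\sigma\lesssim M^{-1/k}$.*

*Proof.* By (4) and Lemma 1, the integral is $\lesssim L^{-1}+L^{\alpha d}/M$. Taking $L\asymp M^{1/(1+\alpha d)}$ settles the first entry of (6).

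For the second, let $L$ be the largest power of $b$ with $L^{2q}\le M/b^t$, and take $|T_0|=q$. Lemmas 2 and 3 give $\mathcal E(\xi)\le2\prod_{i\in T_0}W_r(\xi_i)^{2^{-s}}$ for $r\le\ell$. The mean of $W_r$ over $[-b^r,b^r]$ is $\Pr(Z=0)$. By Jensen's inequality and (5), the mean of $\mathcal E$ over $\Xi_r$ is at most $2b^{-rq\delta2^{-s}}\le2b^{-rd/q}$.

Put $r_0=\lceil\ell q/d\rceil$. Summing over shells gives $A_\ell-A_{r_0}\lesssim b^{-r_0d/q}\le1/L$. Lemma 1 gives $A_{r_0}\lesssim(\ell+1)^dL^{\alpha q-2q}\lesssim1/L$. Now apply (4). ∎

## 3 Convergence of $P$ to the Uniform Distribution

### 3.1 Feasible Sets

The main result is the following.

**Theorem 1.** *Let $k$ be as in (6). Every digital $(t,m,d)$-net $P$ with $N$ points satisfies*
$$\sup_{K\in\mathcal K_\rho}D(P,K)\lesssim N^{-2/(d+k)}.$$

*Proof.* Let $o$ be the center of a ball of radius $1/\rho$ in $K$, and let
$$u(x)=\inf\{\tau>0:\ x\in o+\tau(K-o)\}.$$
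This function is convex, $\rho$-Lipschitz and homogeneous of degree one about $o$. Also $K=\{u\le1\}$ and $u(x)\ge|x-o|/(4\rho)$.

Divide the unit cube into elementary cubes of side $h\asymp N^{-1/(d+k)}$. By (N1), they carry digital shifts of one net with $M=Nh^d\asymp h^{-k}$ points. For that net, Lemma 4 gives $\int\Delta\,d\sigma\lesssim h$.

Only the cubes $Q$ that meet both $K$ and its complement contribute to the discrepancy. They lie in a shell $S=\{|u-1|\le Ch\}$ of volume $O(h)$, so there are $O(h^{1-d})$ of them.

*Tangent planes.* With $\eta=dh$ and the coordinate vectors $e_i$, put
$$\Omega(x)=\sum_{i=1}^d\big(u(x+\eta e_i)+u(x-\eta e_i)-2u(x)\big).$$
Choose $x_Q\in Q$ at which $\Omega$ is at most its mean over $Q$. Let $g_Q$ be a subgradient of $u$ at $x_Q$, and put $a_Q(x)=g_Q\cdot(x-o)$. By homogeneity, $a_Q\le u$ with equality at $x_Q$. Hence $|g_Q|\ge1/(4\rho)$. Moreover $\nu_Q=g_Q/|g_Q|$ is an outer normal of $K$ at the point $o+(x_Q-o)/u(x_Q)$, which is within $O(h)$ of $Q$.

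The function $u-a_Q$ is convex and nonnegative, and its values at the points $x_Q\pm\eta e_i$ sum to $\Omega(x_Q)$. The convex hull of these points contains $Q$. So within $Q$,
$$\{a_Q\le1-\Omega(x_Q)\}\subset K\subset\{a_Q\le1\}.$$
It follows that
$$D(P,K)\lesssim h^d\sum_Q\Delta(\nu_Q)+h^{d-1}\sum_Q\Omega(x_Q).\tag{7}$$

*The first sum.* By (2), the spherical caps of radius $h$ about the $\nu_Q$ have bounded overlap. Averaging (3) over each cap gives
$$\sum_Q\Delta(\nu_Q)\lesssim h^{1-d}\Big(h+\int\Delta\,d\sigma\Big)\lesssim h^{2-d}.$$

*The second sum.* The distributions $\partial_i^2u$ are nonnegative measures. Let $\mu$ be their sum. Testing against a cutoff function and using the Lipschitz bound gives $\mu(K)\lesssim1$. Homogeneity gives $\mu\{u\le\tau\}=\tau^{d-1}\mu(K)$. So the $\eta$-neighborhood of $S$ has $\mu$-measure $O(h)$.

The $i$-th term of $\Omega$ is the convolution of $\partial_i^2u$, along $e_i$, with a tent function of mass $\eta^2$ supported in $[-\eta,\eta]$. Therefore
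$$h^d\sum_Q\Omega(x_Q)\le\int_S\Omega\lesssim h^3.$$

Both terms of (7) are thus $O(h^2)$, which is the claim. ∎

### 3.2 Caps on $\mathbb S^2$

The preimage of a cap under $\Phi$ can have inflection points, and it degenerates near the poles. We first allow the curvature to vanish. Put $\gamma=6/(11+2\alpha)$. Then $\gamma>1/2$ in every base, and $\gamma>0.504$ in base 2.

**Lemma 5.** *Let $f\in C^2[0,1]$ satisfy $|f'|+|f''|\lesssim1$. Suppose that $f''$ has at most four zeros, and that $\{|f''|\le\kappa\}$ has measure $\lesssim\kappa^{1/4}$ for all $\kappa>0$. Then every digital $(t,m,2)$-net has discrepancy $\lesssim N^{-\gamma}$ on $\{y_1\le f(y_2)\}$ and on $\{y_1<f(y_2)\}$.*

*Proof.* Let $k'=(5+2\alpha)/3$. Use elementary squares of side $h=1/L\asymp N^{-1/(2+k')}$, each with $M\asymp L^{k'}$ points. In each row the graph meets $O(1)$ squares, and it stays within $O(h^2)$ of its tangent at any height $y$ in that row. Let $\nu(y)$ be the unit normal of that tangent. Averaging over $y$, the discrepancy is
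$$\lesssim h^2+h\int_0^1\Delta(\nu(y))\,dy.$$

Where $|f''|\le\kappa$, use (N2). Elsewhere use (4). There the map $y\mapsto\nu(y)$ is at most five-to-one and has speed $\gtrsim\kappa$. By Lemma 1,
$$\int_0^1\Delta(\nu(y))\,dy\lesssim\kappa^{1/4}L^{-k'/2}+L^{-1}+\kappa^{-1}L^{2\alpha-k'}.$$
For $\kappa=L^{(4\alpha-2)/3}$, all three terms equal $1/L$. Finally, $h^2\asymp N^{-\gamma}$. ∎

**Theorem 2.** *Every digital $(t,m,2)$-net satisfies $D_{\rm cap}(\Phi(P))\lesssim N^{-6/(11+2\alpha)}$.*

*Proof.* Consider the cap $\{w\cdot x\ge\tau\}$ and write $c=w_3$. If $|c|=1$, or $|\tau|=1$, or $c=\tau=0$, its preimage is a union of $O(1)$ possibly degenerate axis-parallel boxes, and (N3) suffices.

Otherwise let $z_\pm=\tau c\pm\sqrt{(1-c^2)(1-\tau^2)}\in[-1,1]$. Above $z_+$ the horizontal slices of the cap are all full or all empty, and likewise below $z_-$. These parts contribute $O(1/N)$. For $z_-<z<z_+$, the slice is an arc whose half-angle $\psi(z)$ satisfies
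$$\cos\psi=\frac{\tau-cz}{\sqrt{(1-c^2)(1-z^2)}},\qquad\psi'=\frac{c-\tau z}{(1-z^2)\sqrt{(z-z_-)(z_+-z)}}.$$
Hence
$$\frac{\psi''}{\psi'}=\frac1{z-c/\tau}-\frac1{z-1}-\frac1{z+1}-\frac{1/2}{z-z_-}-\frac{1/2}{z-z_+},\tag{8}$$
where the first term is absent if $\tau=0$. In this band, the indicator of the preimage is a signed sum of six indicators of sets $\{y_1\le f(y_2)\}$ or $\{y_1<f(y_2)\}$, with $f=\text{const}\pm\psi/(2\pi)$. It suffices to treat one of them.

*Decomposition.* Let $\Sigma$ be the set of values of $y_2$ corresponding to the singular points of the individual terms of (8). Take the maximal $b$-adic intervals $I$ in the band with $\operatorname{dist}(I,\Sigma)\ge|I|\ge b^t/N$. By maximality $\operatorname{dist}(I,\Sigma)\le2b|I|$, so there are $O(1)$ intervals of each length. The rest of the band lies within $O(1/N)$ of $\Sigma$ and contributes $O(1/N)$.

*Curvature on one interval.* Rescale $I$ to $[0,1]$. Then $f''/f'$ becomes $\Gamma(y)=\sum_ja_j/(y-\zeta_j)$, with the weights $a_j$ of (8). All poles lie in $[-\infty,-1]\cup[2,\infty]$, where an infinite pole contributes zero, and at least one is within $2b$ of $[0,1]$. On each side there is a pole of weight $-1/2$, and a pole of weight $-1$ that is at least as far away. These conditions define a compact family of functions $\Gamma$.

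No member of this family vanishes identically. On either side, the finite poles of negative weight have total weight $0$, $-1/2$ or $-3/2$, while the only positive weight is $1$. So the weights cannot cancel on a side that has a finite pole.

Write $\Gamma=p(y)/\prod_j(1-y/\zeta_j)$. The denominator is $\asymp1$ on $[0,1]$. The polynomial $p$ has degree at most four, and $\max_{[0,1]}|p|\asymp1$ by compactness. Thus $|\Gamma|\lesssim1$, the function $\Gamma$ has at most four zeros, and $\{|\Gamma|\le\kappa\}$ has measure $\lesssim\kappa^{1/4}$. The last bound follows by Lagrange interpolation of $p$ at five well-separated points of that set.

*Counting.* Since $\Gamma$ and $\psi$ are bounded, in the rescaled variable we have $|f'|\asymp\omega$ for some power $\omega\le1$ of $b$. Cut $[0,1)\times I$ into elementary boxes of width $\max(\omega,\,b^t/(N|I|))$. Each contains exactly its share of the points, and the graph meets $O(1)$ of them.

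If the width is $\omega$, then (N1) and Lemma 5 apply in each of these boxes. Otherwise each box has only $b^t$ points. In both cases, the number of points in the set differs from $N$ times its area by $O((N|I|)^{1-\gamma})$ within the strip. Summing over $I$ gives $O(N^{1-\gamma})$. ∎

### 3.3 Caps and Balls in High Dimension

When a constraint is built from sums of functions of single coordinates, we can apply Lemma 2 before linearizing. This leads to a larger exponent in high dimension.

Call a real function $f\in C^3(0,1)$ *admissible* if the following hold for all $0<\kappa<1/4$, with fixed implied constants:

* On $[\kappa,1-\kappa]$, the first three derivatives of $f$ are $O(\kappa^{-4})$, and its variation is $O(\log(1/\kappa))$.
* We have $|f''|\ge\kappa$ on a set $Y_\kappa\subset[\kappa,1-\kappa]$ that is a union of at most three intervals and has measure $1-O(\sqrt\kappa)$.

The functions $\pm(y-a)^2$ with $|a|\le d+1$ are admissible. So are the functions $f=Ag+Bg^2$ with $|A|+|B|=1$. Indeed, on $[\kappa,1-\kappa]$ we have $g^2\lesssim\log(1/\kappa)$, $1\le g'\lesssim1/\kappa$ and $g''=gg'^2$. Also $f''=p(g)g'^2$ with $p(x)=2Bx^2+Ax+2B$. The set $\{|p|<\kappa\}$ consists of at most two intervals of total length $O(\sqrt\kappa)$. This is clear for $|B|\ge1/10$. For smaller $|B|$ it follows from the identity $p'^2=A^2-16B^2+8Bp$.

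**Lemma 6.** *Let $d\ge56b^3$, and let $R$ be the largest power of $b$ with $R^{22q}\le N/b^t$. Let $\chi$ be the indicator of $[1/R,1-1/R)$. Suppose $u_i=\chi\,e(\Lambda_if_i)$, with $f_i$ admissible and $0\le\Lambda_i\le2R^2$. Then every digital $(t,m,d)$-net integrates $\prod_iu_i(y_i)$ with error $O(R^{-5})$.*

*Proof.* If $\prod_i(1+\Lambda_i)\le N^{1/2}$, then (N3) gives an error $\lesssim N^{-1/2}(\log N)^{2d}\lesssim R^{-5}$.

Otherwise, partition the coordinates as in Lemma 2, labeled so that $\prod_{i\in T_0}(1+\Lambda_i)\ge N^{1/(2s+2)}$. Truncate at $L=b^\ell=R^{11}$. This preserves $\chi$ and changes each $u_i$ by $O(R^{-5})$. We claim that
$$\|u_i\|_{U^s(G)}^{2^s}\lesssim(1+\Lambda_i)^{-\delta/15}.\tag{9}$$
Given this, Lemma 2 bounds the averages over the truncated net and over $G^d$ by $O(N^{-\delta2^{-s}/(30(s+1))})$. By (5) this is $O(R^{-5})$.

To prove (9), drop the index and assume $\Lambda$ is large. Choose
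$$\kappa=\Lambda^{-1/30},\qquad h=b^{-j}\asymp\Lambda^{-2/3},\qquad b^r\asymp\Lambda^{1/15},$$
so that $j+r\le\ell$. Let $H\subset G$ be the subgroup whose first $j$ digits vanish. Its cosets correspond to the $b$-adic intervals of length $h$. Write $I(y)$ for the interval containing $y$.

In the definition of the Gowers norm, add independent uniform elements of $H$ to $x,p_1,\dots,p_s$. Gowers–Cauchy–Schwarz on $H$, followed by the arithmetic–geometric mean inequality, gives
$$\|u\|_{U^s(G)}^{2^s}\le\int_0^1\|u|_{I(y)}\|_{U^s(H)}^{2^s}\,dy.$$
The complement of $Y_\kappa$ contributes $O(\Lambda^{-1/60})$.

For $y\in Y_\kappa$, the interval $I(y)=y_0+[0,h)$ lies in $[\kappa/2,1-\kappa/2]$, where $\chi=1$. On it,
$$\Lambda f(y_0+hx)=\text{const}+\Lambda hf'(y)\,x+O(\Lambda^{-1/5}).$$
By Lemma 3, the integrand is at most $W_r(\Lambda hf'(y))+O(\Lambda^{-1/5})$.

For $0\ne Z\in b^{-r}\mathbb Z$, one integration by parts gives
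$$\Big|\int_{Y_\kappa}e\big(Z\Lambda hf'(y)\big)\,dy\Big|\lesssim\frac{b^r\kappa^{-6}}{\Lambda h}\lesssim\Lambda^{-1/15}.$$
Hence $\int_{Y_\kappa}W_r(\Lambda hf'(y))\,dy\lesssim b^{-\delta r}+\Lambda^{-1/15}$. Since $\delta\le1/8$, this proves (9). ∎

**Theorem 3.** *Let $d\ge56b^3$. Every digital $(t,m,d)$-net satisfies*
$$D_{\rm cap}(\Psi(P))\lesssim N^{-1/(44q)}\le N^{-c(\log d)/d},$$
*where $c>0$ depends only on $b$. The same bound holds for $D(P,B)$, uniformly over Euclidean balls $B$ of radius at most $d$.*

*Proof.* Put $S(y)=(w\cdot g(y),|g(y)|^2)$. Then $\Psi(y)$ lies in the cap exactly when $S(y)\in A=\{z:z_1\ge\tau\sqrt{|z_2|}\}$. Take $R$ as in Lemma 6. Outside $[1/R,1-1/R)^d$, both the net and Lebesgue measure have mass $O(1/R)$. Inside, $|S|\le R$.

By mollification, choose smooth $F_\pm:\mathbb R^2\to[0,1]$, supported in $|z|\le2R$, whose derivatives of order $j\le7$ are $O(R^j)$. We can arrange that $F_-\le1_A\le F_+$ on $|z|\le R$, with equality outside the $1/R$-neighborhood of $\partial A$. Then $|\hat F_\pm(\zeta)|\lesssim R^2(1+|\zeta|/R)^{-7}$. The integral of this bound is $O(R^4)$, and its part over $|\zeta|>R^2$ is $O(1/R)$.

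For $|\zeta|\le R^2$, Lemma 6 applies to
$$e(\zeta\cdot S(y))\prod_i\chi(y_i)=\prod_i\chi(y_i)\,e\big(\zeta_1w_ig(y_i)+\zeta_2g(y_i)^2\big).$$
By Fourier inversion, the net integrates $F_\pm(S)\prod_i\chi(y_i)$ with error $O(1/R)$.

If $S(y)$ is within $1/R$ of $\partial A$, then $|g(y)|\,|w\cdot\Psi(y)-\tau|\lesssim R^{-1/2}$. For uniform $y$ these two factors are independent, $w\cdot\Psi(y)$ has a bounded density, and $\mathbb E|g(y)|^{-1}<\infty$. So this event has probability $O(R^{-1/2})$. The discrepancy is therefore $\lesssim R^{-1/2}\lesssim N^{-1/(44q)}$.

For a ball with center $a$ and radius $r\le d$ that meets the cube, repeat the argument with $S(y)=(|y-a|^2,0)$ and $A=\{z_1\le r^2\}$. The phases are now multiples of $(y_i-a_i)^2$, and the boundary shell has volume $O(1/R)$. ∎

## 4 Lower Bounds

The first part of the next theorem is Schmidt's argument [17], with balls in place of half-spaces. It shows that the exponent in Theorem 1 is asymptotically optimal as $d\to\infty$ or $b\to\infty$. The second part shows that the linear structure of the net is needed.

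**Theorem 4.** *(a) Every set $P$ of $N$ points has $\sup_{K\in\mathcal K_4}D(P,K)\gtrsim N^{-2/(d+1)}$, even with $K$ restricted to sets of the form (1).*

*(b) Let $K$ be the disc inscribed in the unit square. For large even $m$ there is a set of $N=2^m$ points, with one point in each elementary box of area $1/N$, such that $D(P,K)\gtrsim N^{-1/2}$.*

*Proof.* (a) Let $B$ be the ball inscribed in the cube, with center $o$. For a unit vector $\nu$, let $B_\nu$ be the unit ball centered at $o-(1/2+\varepsilon)\nu$. The set $B\setminus B_\nu$ lies between the caps of $B$ of heights $\varepsilon$ and $3\varepsilon$. Choose $\varepsilon\asymp N^{-2/(d+1)}$ so that its volume is $1/(2N)$.

There are $\gtrsim\varepsilon^{-(d-1)/2}$ disjoint sets of this kind. Each has signed discrepancy of size at least $1/(2N)$, and at least half have the same sign. Intersecting $B$ with the corresponding balls $B_\nu$ changes its signed discrepancy by $\gtrsim\varepsilon^{-(d-1)/2}/N\asymp\varepsilon$. Both $B$ and the intersection lie in $\mathcal K_4$.

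(b) Start with a digital $(0,m,2)$-net, which has one point in each cell of the $\sqrt N\times\sqrt N$ grid. In any one row we may digitally shift the second coordinate beyond its first $m/2$ digits. We may do the same to the first coordinate in any one column. These operations permute the elementary boxes of each shape, so they preserve the required property.

Pick $\gtrsim\sqrt N$ cells, at least ten columns apart, whose interiors meet a fixed arc of $\partial K$ with slope in $[-2,-1/2]$. Using the shifts of its row and column, the point in a chosen cell can be moved to the four corners of an axis-parallel rectangle with exactly one corner in $K$. Every other point depends on at most one of these two shifts. So the total count in $K$ is not the same for all four choices.

A cell in the row of one chosen cell and the column of another misses $\partial K$. Hence the changes from different chosen cells add. Two of the resulting point sets therefore have counts that differ by $\gtrsim\sqrt N$. ∎

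We now turn to the net tested in [1]. The two-dimensional Sobol' net with $N=2^m$ points is indexed by the polynomials $p\in\mathbb F_2[X]$ of degree less than $m$. The digits of its two coordinates are the coefficients of $p(X)$ and of $p(X+1)$, constant term first.

**Theorem 5.** *The two-dimensional Sobol' net has discrepancy at least $N^{-1/2}/2$ on some half-plane, and $D_{\rm cap}(\Phi(P))\gtrsim N^{-5/8}$.*

So curvature cannot be dropped from Theorem 1, and no bound of the form $N^{-3/4}(\log N)^C$ holds for lifted Sobol' points.

*Proof.* For $0\le j<\lceil m/2\rceil$, the polynomial $(X^2+X)^j$ is fixed by $X\mapsto X+1$ and has lowest term $X^j$. Taking linear combinations, every dyadic interval of length $2^{-\lceil m/2\rceil}$ contains some $y$ with $(y,y)\in P$. Comparing the open and closed half-planes bounded by the diagonal proves the first claim.

Up to an isometry, the image of the diagonal under $\Phi$ is the curve $x(z)=(re^{i\pi z},z)$, where $r=\sqrt{1-z^2}$. With $A=r''-\pi^2r$ and $B=2\pi r'$,
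$$\det(x',x'',x''')=\pi(A^2+B^2)+AB'-BA'.$$
We have $r'=-z/r$, $r''=-r^{-3}$ and $r'''=-3zr^{-5}$. So the determinant is positive at $z=0$ and asymptotic to $-3\pi r^{-6}$ as $z\to1$. It vanishes at some $z_*\in(0,1)$.

Put $x_*=x(z_*)$, and let $w$ be a unit vector orthogonal to $x',x'',x'''$ at $z_*$. Then $|w\cdot(x(z)-x_*)|\lesssim|z-z_*|^4$ near $z_*$. Also $w\ne\pm x_*$, because $x\cdot x''=-|x'|^2\neq0$.

Let $T$ be the linear map that scales $w$ by $\varepsilon^{-4}$ and $w^\perp$ by $\varepsilon^{-1}$. Fix a smooth even function $\beta$ with $1_{[-1,1]}\le\beta\le1_{[-2,2]}$, and set $F(x)=\beta(|T(x-x_*)|)$. Since $w\neq\pm x_*$, we have $\int F\,d\sigma\lesssim\varepsilon^5$. On the other hand, $F=1$ on an arc of the curve of length $\gtrsim\varepsilon$. When $\varepsilon\sqrt N$ is large, this arc carries $\gtrsim\varepsilon\sqrt N$ points. Taking $\varepsilon$ to be a small constant times $N^{-1/8}$, the integration error for $F$ is $\gtrsim N^{-5/8}$.

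It remains to express $F$ through caps. Let $H(a)=(a\beta(a))'$. A coordinate of a uniform point on $\mathbb S^2$ is uniform on $[-1,1]$, so $\beta(|v|)=\int H(\theta\cdot v)\,d\sigma(\theta)$. Hence
$$F(x)=\iint H'(a)\,1\{\theta\cdot T(x-x_*)\ge a\}\,da\,d\sigma(\theta).$$
Each set in this integral meets the sphere in a cap or not at all. The integration error for $F$ is therefore at most $\|H'\|_1D_{\rm cap}(\Phi(P))$. ∎

## 5 Discussion and Future Work

Digital nets are designed for boxes, but their linear structure also gives a power saving on curved sets. On $\mathbb S^2$ this confirms, in terms of cap discrepancy, the expectation in [2] that lifted nets sample the tangent constraints better than independent points. Our results concern the fraction of violated constraints. They do not by themselves improve bounds on the distance between the solutions of the QCQP and its linearization.

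Several gaps remain. For fixed $b$ and $d$ we do not know the best exponent in Theorem 1. For Sobol' points on $\mathbb S^2$, we have only placed the exponent between $0.504$ and $0.625$. The bounds from uniformity norms take effect only for very large $d$, and all implied constants depend on $d$ and $t$. The main open question is whether the exponent in Theorem 3 can be made independent of the dimension. The obstacle in our proof is the loss, exponential in $s$, from repeated use of Cauchy–Schwarz.

## References

[1] C. Aistleitner, J. S. Brauchart and J. Dick. Point sets on the sphere $\mathbb S^2$ with small spherical cap discrepancy. *Discrete Comput. Geom.* 48, 2012.

[2] K. Basu, A. Saha and S. Chatterjee. Large-scale quadratically constrained quadratic program via low-discrepancy sequences. *NIPS*, 2017. arXiv:1710.01163.

[3] J. Beck. Sums of distances between points on a sphere. *Mathematika* 31, 1984.

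[4] C. Beltrán, J. Marzo and J. Ortega-Cerdà. A set of points with optimal $L^2$ spherical cap discrepancy. arXiv:2609.27708, 2026.

[5] J. Bourgain. Möbius–Walsh correlation bounds and an estimate of Mauduit and Rivat. *J. Anal. Math.* 119, 2013.

[6] J. S. Brauchart and J. Dick. Quasi-Monte Carlo rules for numerical integration over the unit sphere $\mathbb S^2$. *Numer. Math.* 121, 2012.

[7] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

[8] W. T. Gowers. A new proof of Szemerédi's theorem. *Geom. Funct. Anal.* 11, 2001.

[9] B. Green and T. Tao. Linear equations in primes. *Ann. of Math.* 171, 2010.

[10] Z. He and X. Wang. On the convergence rate of randomized quasi-Monte Carlo for discontinuous functions. *SIAM J. Numer. Anal.* 53, 2015.

[11] H. Heitsch and R. Henrion. An enumerative formula for the spherical cap discrepancy. arXiv:2012.10303, 2020.

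[12] E. Hlawka. Über Integrale auf konvexen Körpern I. *Monatsh. Math.* 54, 1950.

[13] J. Konieczny. Gowers norms for the Thue–Morse and Rudin–Shapiro sequences. *Ann. Inst. Fourier* 69, 2019.

[14] C. Mauduit and J. Rivat. Sur un problème de Gelfond: la somme des chiffres des nombres premiers. *Ann. of Math.* 171, 2010.

[15] H. Niederreiter. *Random Number Generation and Quasi-Monte Carlo Methods*. SIAM, 1992.

[16] H. Niederreiter and J. M. Wills. Diskrepanz und Distanz von Maßen bezüglich konvexer und Jordanscher Mengen. *Math. Z.* 144, 1975.

[17] W. M. Schmidt. Irregularities of distribution IX. *Acta Arith.* 27, 1975.
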